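# CRITICAL ORDERS FOR WEAK DEPENDENCE OF THE AUTOREGRESSIVE SIEVE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

Ango Nze, Bühlmann and Doukhan [*Ann. Statist.* **30** (2002) 397–430] showed that the sieve bootstrap of an AR($\infty$) process inherits weak dependence at rate $r^{-m}$ if the fitted order $p$ is $o((n/\log n)^{1/(2m+2)})$. We determine how far the order can be raised. Assume four moments, $m\ge1$ and $p=o(n^{1/2})$. Then $p=O(n^{1/(2m+1)})$ is always sufficient. It is necessary when the innovation law of the data has an atom, and for the causal version of the coefficient it is necessary for every law.

For the noncausal coefficient used by those authors, the answer depends on the innovation law of the data, although the resampled innovations are always discrete. For $m>3/2$ and orders $n^e$ with $e<1/3$, the critical exponent is $1/(2m+\kappa)$. Here $\kappa=0$ for Gaussian innovations, $\kappa=1/4$ for uniform innovations, and $\kappa=\max\{1-\gamma,(2-\gamma)/(2+2\gamma),0\}$ for centered Gamma innovations of shape $\gamma$.

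*AMS subject classifications.* Primary 62M10, 62G09; secondary 60G10, 60E15.

*Key words and phrases.* Autoregression, Fisher information, lower bound, random Hankel matrix, sieve bootstrap, weak dependence.

## 1. Introduction.

The usual proofs of mixing do not apply to a process driven by resampled residuals. This is one motive for the notions of weak dependence in [4] and [10], which bound covariances between past and future only for regular test functions. For bootstrap asymptotics, such bounds should be uniform in the sample size $n$.

Ango Nze, Bühlmann and Doukhan ([1], Proposition 1) gave a uniform bound for the AR-sieve bootstrap. Their data follow a stable AR($\infty$) model with four moments and $\sum j^m|\phi_j|<\infty$, and their fitted order is $p=o((n/\log n)^{1/(2m+2)})$. With probability tending to 1, they obtain

$$|\mathrm{Cov}^*(h,k)|\le Cr^{-m}\big(u\,\mathrm{Lip}(h)+v\,\mathrm{Lip}(k)\big). \tag{1.1}$$

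Here $h$ is a function of $u$ past values, $k$ is a function of $v$ values at least $r$ steps later, and both are bounded by 1.

We ask for which orders (1.1) remains true, with a constant that is bounded in probability. It holds for $p=O(n^{1/(2m+1)})$. Among orders $o(n^{1/2})$, this is the exact limit when the innovation law of the data has an atom. Other laws allow more. For $m>3/2$, the critical exponent moves from $1/(2m+1)$ to $1/(2m)$ as the shape of a Gamma innovation law increases, with changes of regime at the shapes $1/2$ and $2$.

The mechanism is the following. Each fitted coefficient has an error of order $n^{-1/2}$. The remote past therefore shifts each future bootstrap value by about $(p/n)^{1/2}$. A function of the past needs $u\,\mathrm{Lip}(h)\approx p^{1/2}$ to follow this shift. What matters is how strongly a bounded function of the future, at the same cost, can react to a shift. This is measured by a Lipschitz-constrained Fisher information, whose growth reflects the singularities of the innovation law.

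Section 2 fixes the dependence coefficients, and Section 3 describes the bootstrap and the innovation laws. The results and their relation to earlier work are in Section 4. All proofs are in Section 5.

## 2. Weak dependence.

### 2.1. *Definition.*

Lipschitz constants refer to the $l^1$-norm. For $h$ on $\mathbb R^u$ and $k$ on $\mathbb R^v$, set

$$\psi_1=u\,\mathrm{Lip}(h)+v\,\mathrm{Lip}(k),\qquad \psi_1'=v\,\mathrm{Lip}(k),\qquad \psi_2=uv\,\mathrm{Lip}(h)\,\mathrm{Lip}(k).$$

DEFINITION 1 ([10], [1]). For a real stationary sequence $(X_t)$ and $r\ge1$, let $\theta_r(\psi)$ be the least number such that

$$\big|\mathrm{Cov}\big(h(X_{i_1},\dots,X_{i_u}),k(X_{j_1},\dots,X_{j_v})\big)\big|\le\psi\,\theta_r(\psi)$$

for all Lipschitz $h,k$ bounded by 1, all $i_1\le\dots\le i_u\le0$ and all $r\le j_1\le\dots\le j_v$.

We call $\theta_r(\psi_1')$ the causal coefficient and $\theta_r(\psi_1)$ the noncausal one.

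As in [1] and [10], indices may be repeated. This gives a convenient reformulation. For a function of distinct coordinates, let $L_t(h)$ be its Lipschitz constant in coordinate $t$, and put $L(h)=\sum_tL_t(h)$. Then *the coefficients do not change if $u\,\mathrm{Lip}(h)$ and $v\,\mathrm{Lip}(k)$ are replaced by $L(h)$ and $L(k)$.* Indeed, merging repeated coordinates gives $L(h)\le u\,\mathrm{Lip}(h)$. Conversely, replace coordinate $t$ by the average of $\lceil ML_t(h)\rceil$ copies of it, and let $M\to\infty$.

### 2.2. *Available tools.*

We identify a sequence $x=(x_j)$ with its power series, so that products are convolutions. Restrictions are written $x_{\ge r}$, $x_{[q,p]}$ and so on. Three standard facts will be used.

First, let $X_t=\sum_{j\ge0}x_j\zeta_{t-j}$ with i.i.d. $\zeta_t$. Replacing the $\zeta_t$, $t\le0$, by their mean inside $k$ gives (cf. [9])

$$\theta_r(\psi_1)\le\theta_r(\psi_1')\le2\,\mathrm{Var}(\zeta_0)^{1/2}\|x_{\ge r}\|_2. \tag{2.1}$$

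Second, $\theta_r(\psi_1)$ is subadditive for sums of independent processes, as one sees by conditioning on one summand. Third, if $\mathbb E|X_t-X_t'|\le\varepsilon$ for all $t$, the coefficients $\theta_r(\psi_1)$ of $X$ and $X'$ differ by at most $2\varepsilon$.

## 3. The sieve bootstrap.

### 3.1. *Model and resampling.*

The following assumptions are in force throughout.

(A1) The data $Z_1,\dots,Z_n$ come from the causal stationary solution of $Z_t=\sum_{j\ge1}\phi_jZ_{t-j}+\xi_t$. The $\xi_t$ are i.i.d. with law $\nu$, mean 0, variance $\sigma^2>0$ and finite fourth moment.

(A2) For a real $m\ge1$ we have $\|\phi_{\ge r}\|_2=O(r^{-m})$, and $\Phi=1-\phi$ has no zero in the closed unit disc.

(A3) The order $p=p_n$ is nonrandom, $p\to\infty$ and $p=o(n^{1/2})$.

The tail condition in (A2) is weaker than $\sum j^m|\phi_j|<\infty$. By (2.1) and Section 5.1, the data satisfy $\theta_r(\psi_1')=O(r^{-m})$.

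Let $\hat R(j)=n^{-1}\sum_{t=1}^{n-|j|}Z_tZ_{t+|j|}$, and let $\hat\phi_1,\dots,\hat\phi_p$ be the corresponding Yule–Walker estimates. Let $\hat\nu$ be the empirical law of the residuals $Z_t-\sum_j\hat\phi_jZ_{t-j}$, $p<t\le n$, after centering. The bootstrap process is the stationary solution of

$$Z_t^*=\sum_{j=1}^p\hat\phi_jZ_{t-j}^*+\xi_t^*,\qquad \xi_t^*\text{ i.i.d. with law }\hat\nu.$$

Its coefficients, given the data, are denoted by $\theta_r^*(\psi)$. We study

$$C_n^*(\psi)=\sup_{r\ge1}r^m\theta_r^*(\psi).$$

Thus $C_n^*(\psi_1)$ is the best constant in (1.1).

### 3.2. *Innovation laws.*

For $\gamma\ge0$, put

$$\kappa(\gamma)=\begin{cases}1-\gamma,&0\le\gamma\le1/2,\\ (2-\gamma)/(2+2\gamma),&1/2\le\gamma\le2,\\ 0,&\gamma\ge2.\end{cases}$$

The lower bounds use singularities of the kind familiar from nonregular location problems [12].

DEFINITION 2. The law $\nu$ has a *singularity of order* $\gamma\in[0,2[$ if, for some $x_0$, the limits

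$$c_+=\lim_{w\downarrow0}w^{-\gamma}\nu([x_0,x_0+w]),\qquad c_-=\lim_{w\downarrow0}w^{-\gamma}\nu([x_0-w,x_0[)$$

exist, are finite and are not both zero, with $c_+\ne c_-$ if $\gamma=1$.

An atom has order 0, and a jump of the density has order 1.

The upper bounds use

$$\Lambda(B)=\sup\big\{\|\mathbb E\nabla k(\xi_1,\dots,\xi_v)\|_2:\ v\ge1,\ k\in C^1(\mathbb R^v),\ |k|\le1,\ L(k)\le B\big\}.$$

This function is nondecreasing. Rescaling $k$ shows that $\Lambda(B)/B$ is nonincreasing.

PROPOSITION 1. *Suppose that $\nu$ has a density $f$.*

(i) *If $f$ is absolutely continuous and $I=\int f'^2/f<\infty$, then $\Lambda(B)\le I^{1/2}$.*

(ii) *Let $0<\gamma<2$. Suppose that $f$ is locally absolutely continuous off a finite set $\mathcal S$ and that, with $\Delta(x)=\mathrm{dist}(x,\mathcal S)$,*

$$\nu(\Delta\le w)\le Cw^\gamma,\qquad\int_{\Delta>w}f'^2/f\le Cw^{\gamma-2}\qquad(0<w\le1). \tag{3.1}$$

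*Then $\Lambda(B)\le C'B^{\kappa(\gamma)}\log(2B)$ for $B\ge1$.*

They also use the Poincaré inequality

$$\mathrm{Var}\,g(\xi_0)\le C\,\mathbb Eg'(\xi_0)^2\qquad\text{for all Lipschitz }g\in C^1(\mathbb R). \tag{3.2}$$

It implies that $\mathbb Ee^{c|\xi_0|}<\infty$ for some $c>0$ [6]. It holds whenever the density and distribution function satisfy $f\ge c\min(F,1-F)$ almost everywhere [5].

### 3.3. *Examples.*

The Gaussian, Laplace and logistic laws satisfy (3.2) and have $I<\infty$.

Now consider a centered Gamma law of shape $\gamma>0$, or a centered Beta law whose smaller shape parameter is $\gamma$. The criterion above gives (3.2). If $\gamma<2$, the law has a singularity of order $\gamma$ and satisfies (3.1), with $\mathcal S$ the set of finite endpoints of its support. If $\gamma=2$, it satisfies (3.1) with every exponent below 2. If $\gamma>2$, then $I<\infty$.

## 4. Asymptotic properties.

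We write $X_n\gtrsim_Px_n$ for $x_n/X_n=O_P(1)$. A bound $X_n\le C+O_P(x_n)$ is meant to hold with probability tending to 1, with a nonrandom constant $C$.

### 4.1. *The causal coefficient.*

THEOREM 1. *Under* (A1)–(A3),

$$C_n^*(\psi_1)\le C_n^*(\psi_1')\le C+O_P\big(p^{m+1/2}n^{-1/2}\big).$$

*If $p^{2m+1}/n\to\infty$, then $C_n^*(\psi_1')\gtrsim_Pp^{m+1/2}n^{-1/2}$. Hence $C_n^*(\psi_1')=O_P(1)$ if and only if $p=O(n^{1/(2m+1)})$.*

REMARK 1. If $|\phi_j|\asymp j^{-\beta}$ with $\beta\ge3/2$, then (A2) holds with $m=\beta-1/2$. The critical order is $n^{1/(2\beta)}$, which is also the size of the order selected by AIC (see [16] and [1], Section 3.5). For a nonrandom order of this size, Theorem 1 gives the rate $r^{1/2-\beta}$, whereas [1] gives $r^{-m}$ for integers $m<\beta-1$.

### 4.2. *The noncausal coefficient.*

THEOREM 2. *Assume* (A1)–(A3). *Either let $\kappa=0$, or let $\nu$ have a singularity of order $\gamma$ and put $\kappa=\kappa(\gamma)$. If $p^{3-\kappa}=o(n)$ and $p^{2m+\kappa}/n\to\infty$, then*

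$$C_n^*(\psi_1)\gtrsim_Pp^{m+\kappa/2}n^{-1/2}.$$

*In particular, if $\nu$ has an atom, then $C_n^*(\psi_1)=O_P(1)$ if and only if $p=O(n^{1/(2m+1)})$.*

THEOREM 3. *Assume* (A1)–(A3), (3.2) *and $p=O(n^{1/3})$. Then*

$$C_n^*(\psi_1)\le C+O_P\Big(p^m\big(1+\Lambda(\sqrt p)\big)n^{-1/2}\log^{m+4}n\Big).$$

Under (3.1), Proposition 1 bounds the last term by $O_P(p^{m+\kappa(\gamma)/2}n^{-1/2}\log^{m+5}n)$. This matches Theorem 2 up to the logarithm. The examples of Section 3.3 now give the following.

COROLLARY 1. *Assume* (A1) *and* (A2) *with $m>3/2$, and let $p\asymp n^e$ with $0<e<1/3$. Let $\nu$ be a Gamma or Beta law as in Section* 3.3 *and $\kappa=\kappa(\gamma)$, or let $\nu$ satisfy* (3.2) *with $I<\infty$ and $\kappa=0$.*

(i) *If $e<1/(2m+\kappa)$, then* (1.1) *holds with a nonrandom constant, with probability tending to* 1.

(ii) *If $e>1/(2m+\kappa)$, the best constant in* (1.1) *tends to infinity in probability.*

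| Innovation law of the data | $\kappa$ | Critical exponent |
|---|---|---|
| Any law with an atom | $1$ | $1/(2m+1)$ |
| Centered $\chi^2_1$ | $1/2$ | $2/(4m+1)$ |
| Uniform, centered exponential | $1/4$ | $4/(8m+1)$ |
| Gaussian, Laplace, logistic | $0$ | $1/(2m)$ |

REMARK 2. The lower bounds hold for every $\phi$ satisfying (A2), including $\phi=0$. For $m>3/2$, every exponent in $[1/(2m+1),1/(2m)]$ is critical for some innovation law. We have not determined the exact logarithmic factor in Theorem 3.

### 4.3. *The multiplicative coefficient.*

Singularities of $\nu$ have no effect on the critical exponent for $\psi_2$.

PROPOSITION 2. *Assume* (A1)–(A3), *$p=O(n^{1/3})$ and $\mathbb Ee^{c|\xi_0|}<\infty$ for some $c>0$. Then*

$$C_n^*(\psi_2)\le C+O_P(p^mn^{-1/2}\log^4n).$$

*If $p^{2m}/n\to\infty$, then $C_n^*(\psi_2)\gtrsim_Pp^mn^{-1/2}$.*

### 4.4. *Comparison with earlier work.*

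Proposition 1 of [1] rests on Bühlmann's weighted $l^1$-bound for the estimated moving average coefficients [7]. Bickel and Bühlmann [4] prove a related property for a smoothed sieve bootstrap. Doukhan and Neumann [11] obtain geometric weak dependence for the bootstrap of fixed order. Kreiss, Paparoditis and Politis [13] give exponentially weighted bounds on the estimated coefficients. These are all upper bounds. We know of no earlier lower bound for the weak dependence coefficients of the sieve bootstrap.

The upper half of Theorem 1 only combines (2.1) with estimates in the style of Berk [3]. Its lower half shows that coupling arguments such as (2.1), which bound the causal coefficient, cannot pass the order $n^{1/(2m+1)}$. Theorem 3 therefore needs a different method. We obtain a covariance identity from (3.2), as is done for Stein kernels in [8]. We then bound a random Hankel form by the entropy method of Rudelson and Vershynin [15], which was applied to random convolutions in [14].

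Our lower bounds concern uniform weak dependence. They do not assert that the bootstrap is inconsistent for a given statistic; see [13] for that question.

## 5. Proofs.

Constants $c,C$ are positive and may change from line to line. Inequalities that involve the data hold with probability tending to 1, unless stated otherwise. All arguments also apply along subsequences, which gives the "only if" assertions. Put

$$s=(p/n)^{1/2},\qquad\bar s=s+p^{-m},$$

$$\hat\Phi=1-\hat\phi,\qquad a=1/\Phi,\qquad\hat a=1/\hat\Phi,\qquad\delta=\hat\phi-\phi.$$

The $L^1$-Wasserstein distance is denoted by $d_W$.

### 5.1. *The fitted autoregression.*

Let $N(x)=\sup_{r\ge0}(1+r)^m\|x_{\ge r}\|_2$, with $r$ real. Dyadic blocks give $\|x_{\ge r}\|_1\le CN(x)r^{1/2-m}$. If $l$ indices add up to at least $r$, one of them is at least $r/l$. Young's inequality therefore gives

$$N(x^{(1)}\cdots x^{(l)})\le l^m\sum_{i}N(x^{(i)})\prod_{j\ne i}\|x^{(j)}\|_1. \tag{5.1}$$

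Summing a geometric series, we obtain

$$N\big((1-x)^{-1}\big)\le1+CN(x)\qquad\text{if }\|x\|_1\le1/2. \tag{5.2}$$

By Wiener's theorem, $a\in l^1$. For large $K$, the sequence $a'=(1-\phi_{\le K})^{-1}$ decays geometrically and is close to $a$ in $l^1$. Since $a=a'(1-a'\phi_{>K})^{-1}$, (5.1) and (5.2) give $N(a)<\infty$. In particular, the autocovariances of the data satisfy $R(j)=O(|j|^{-m})$.

Let $\mathbf Z_t=(Z_{t-1},\dots,Z_{t-p})^\top$, and define

$$\Gamma=\mathbb E\mathbf Z_t\mathbf Z_t^\top,\qquad\tilde\Gamma=\frac1n\sum_{t=1}^n\mathbf Z_t\mathbf Z_t^\top,\qquad G=\Gamma^{-1}\frac1n\sum_{t=1}^n\xi_t\mathbf Z_t.$$

The eigenvalues of $\Gamma$ lie in $[c,C]$. We regard $G$ as a sequence supported on $[1,p]$. Orthogonality of the summands gives $\|G\|_2=O_P(s)$.

Write the uncentered residuals as $\xi_t+d_t$.

LEMMA 1. *We have $\|\tilde\Gamma-\Gamma\|=o_P(1)$ in operator norm, and:*

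(i) $\|\delta-G\|_2\le Cp^{-m}+O_P(p^{3/2}/n)$ *and* $N(\delta-G)\le C+O_P(p^{m+3/2}/n)$.

(ii) $\|\delta\|_1=O_P(\sqrt p\,\bar s)=o_P(1)$, $\|\hat a\|_1+\|\hat\Phi\|_1\le C$, *and* $N(\delta)+N(\hat a)\le C+O_P(p^ms)$.

(iii) $|\hat a_j|\le C2^{-j/p}$ *for all* $j$.

(iv) $n^{-1}\sum d_t^2=O_P(\bar s^2)$ *and* $d_W(\hat\nu,\nu)=O_P(\bar s)$. *The variance of $\hat\nu$ tends to $\sigma^2$ in probability, and its fourth moment is at most $C$.*

PROOF. Let $X,X'$ be linear processes in $(\xi_t)$ with coefficients $x,x'$. Minkowski's inequality and the bound $\mathrm{Var}\sum_{t=1}^l\xi_t\xi_{t-j}\le Cl$ give

$$\mathrm{Var}\sum_{t=1}^lX_tX_t'\le Cl\|x\|_1^2\|x'\|_1^2. \tag{5.3}$$

Put $\hat\Gamma=(\hat R(i-j))_{i,j\le p}$. By (5.3), the entries of $\hat\Gamma-\Gamma$ and $\tilde\Gamma-\Gamma$ are $O(n^{-1/2})$ in $L^2$. Both matrices thus have norm $O_P(p/\sqrt n)$.

For $0\le i,j\le p$, the difference $n\hat R(j-i)-\sum_{t=1}^nZ_{t-i}Z_{t-j}$ consists of two runs of at most $p$ products. Its mean is $-|j-i|R(j-i)=O(1)$ and its variance is $O(p)$. With $e_t=\sum_{j>p}\phi_jZ_{t-j}$, the Yule–Walker equations therefore give, in Euclidean norm,

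$$\hat\Gamma\delta_{\le p}=\frac1n\sum_{t=1}^n(\xi_t+e_t)\mathbf Z_t+O_P(p/n).$$

The variable $n^{-1}\sum e_t^2$ has mean $O(p^{-2m})$. By (5.3), its standard deviation is $O(p^{1-2m}n^{-1/2})=o(p^{-2m})$. So it is at most $Cp^{-2m}$, and the Cauchy–Schwarz inequality gives

$$\Big\|n^{-1}\sum e_t\mathbf Z_t\Big\|_2\le Cp^{-m}\|\tilde\Gamma\|^{1/2}.$$

Replacing $\hat\Gamma^{-1}$ by $\Gamma^{-1}$ in the term containing $\xi_t$ costs $O_P(sp/\sqrt n)=O_P(p^{3/2}/n)$. Since $\delta_{>p}=-\phi_{>p}$, this proves (i).

The bounds for $\delta$ in (ii) follow from (i) and $\|G\|_2=O_P(s)$. Those for $\hat a=a(1-a\delta)^{-1}$ follow from (5.1) and (5.2).

For (iii) we argue as in [13]. On the unit disc, $|\hat\Phi|\ge c$. For $1\le|z|\le1+1/p$,

$$|\hat\Phi(z)-\hat\Phi(z/|z|)|\le2\sum_{j\le p}|\hat\phi_j|\,j/p=o_P(1).$$

Cauchy's estimate gives (iii).

Finally, $d_t=e_t-\delta_{\le p}^\top\mathbf Z_t$, which gives the first claim in (iv) and the convergence of the variance. Let $\nu_n$ be the empirical law of $\xi_{p+1},\dots,\xi_n$, and $F$ the distribution function of $\nu$. Then

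$$\mathbb E\,d_W(\nu_n,\nu)\le(n-p)^{-1/2}\int\sqrt{F(1-F)}=O(n^{-1/2}), \tag{5.4}$$

and the bound for $d_W(\hat\nu,\nu)$ follows. The fourth moment of $\hat\nu$ is at most $C\|\hat\Phi\|_1^4\,n^{-1}\sum_{t=1}^nZ_t^4$. $\square$

Set $q=\lfloor p/8\rfloor$ and $b=\hat\phi_{>q}\hat a$. Then

$$(1-\hat\phi_{\le q})\hat a=1+b. \tag{5.5}$$

LEMMA 2. *If $p^ms\to\infty$, then $\|b\|_2=O_P(s)$ and $\|b_{[3q,p]}\|_2\gtrsim_Ps$.*

PROOF. The first claim follows from Lemma 1.

For any sequence $j=j_n\le p$, the variable $\sqrt nG_j$ is a normalized sum of martingale differences with bounded fourth moments. Its conditional variance is $\sigma^2(\Gamma^{-1})_{jj}+o_P(1)$. The martingale central limit theorem gives, for fixed $y>0$,

$$\max_{j\le p}\mathbb P(|G_j|\le y/\sqrt n)\le Cy+o(1).$$

By Markov's inequality, at least half of the indices in $[4q,p]$ satisfy $|G_j|>y/\sqrt n$, with probability at least $1-2Cy-o(1)$. Thus $\|G_{\ge4q}\|_2\gtrsim_Ps$. Lemma 1(i) and (A2) then give $\|\hat\phi_{\ge4q}\|_2\gtrsim_Ps$.

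Since $\hat\phi_{>q}=b\hat\Phi$,

$$\|\hat\phi_{\ge4q}\|_2\le\|\hat\Phi\|_1\|b_{[3q,p]}\|_2+\|\hat\phi_{>q}\|_1\|b\|_2.$$

The last term is $o_P(s)$. $\square$

### 5.2. *The causal coefficient.*

Let $\mathrm{cl}(x)=\max(-1,\min(x,1))$.

PROOF OF THEOREM 1. The upper bound follows from (2.1) and Lemma 1.

For the lower bound, take $k=\mathrm{cl}(Z_r^*/M)$ and let $M\to\infty$. This gives $|\mathrm{Cov}^*(h,Z_r^*)|\le\theta_r^*(\psi_1')$ for all admissible $h$. By approximation, the same holds for every measurable function of the past that is bounded by 1.

Choose $h=\mathrm{sign}(U)$, where $U=\sum_{j\ge r}\hat a_j\xi_{r-j}^*$. Hölder's inequality and Lemma 1(iv) give

$$\theta_r^*(\psi_1')\ge\mathbb E^*|U|\ge\frac{(\mathbb E^*U^2)^{3/2}}{(\mathbb E^*U^4)^{1/2}}\ge c\|\hat a_{\ge r}\|_2.$$

By (5.5), $\|b_{\ge3q}\|_2\le C\|\hat a_{\ge2q}\|_2$. Take $r=2q$ and apply Lemma 2. $\square$

### 5.3. *Lower bounds for the noncausal coefficient.*

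PROOF OF THEOREM 2. Since $\kappa\le1$, we have $p^ms\to\infty$. Fix $\varepsilon>0$. For large $n$, Lemmas 1 and 2 give

$$cs\le\|b_{[3q,p]}\|_2\le\|b\|_2\le Cs,\qquad d_W(\hat\nu,\nu)\le Cs$$

on an event of probability at least $1-\varepsilon$, with constants depending on $\varepsilon$. We work on this event, and $\|\cdot\|$ denotes the norm of $L^2(\mathbb P^*)$.

Let $1\le v\le q$ and $T=\{2q+1,\dots,2q+v\}$. By (5.5),

$$Y_t:=Z_t^*-\sum_{j\le q}\hat\phi_jZ_{t-j}^*=\xi_t^*+Q_t,\qquad Q_t=\sum_{j>q}b_j\xi_{t-j}^*. \tag{5.6}$$

For $t\in T$, the variable $Y_t$ is a function of $(Z_j^*)_{j>q}$, while $Q_t$ depends only on $(\xi_j^*)_{j\le2q}$.

*The function of the past.* For signs $\epsilon_t=\pm1$, put

$$V=\sum_{t\in T}\epsilon_tQ_t,\qquad U=\sum_{i=0}^p\Big(\sum_{t\in T}\epsilon_tb_{t+i}\Big)\xi_{-i}^*.$$

Then $\mathrm{Cov}^*(U,V)=\|U\|^2$. Averaged over all signs, $\|U\|^2$ is at least $cvs^2$ and $\|V\|^2$ is at most $Cvs^2$. We can therefore fix signs such that

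$$\|U\|^2\ge c\,(\|V\|^2+vs^2).$$

Let $U_0=U/\|U\|$ and $h=\mathrm{cl}(U_0/M)$. Since $\mathbb E^*U_0^4\le C$, we have $\|U_0-Mh\|\le C/M$. For a sufficiently large constant $M$,

$$\mathrm{Cov}^*(h,V)\ge M^{-1}\big(\|U\|-C\|V\|/M\big)\ge c\sqrt v\,s. \tag{5.7}$$

The $p+1$ coefficients of $U_0$ have bounded $l^2$-norm, and $\xi^*=\hat\Phi Z^*$. Hence $h$ is a function of $(Z_t^*)_{t\le0}$ with $L(h)\le C\sqrt p$.

*The function of the future.* Let $g\in C^2(\mathbb R)$ satisfy

$$v\|g'\|_\infty\le C\sqrt p,\qquad v\|g''\|_\infty\le Cp,\qquad\chi:=\mathbb Ee^{\mathrm ig(\xi_0)}\ne0. \tag{5.8}$$

Choose $\vartheta$ such that $e^{\mathrm i\vartheta}\prod_{t\in T}\mathbb Ee^{\mathrm i\epsilon_tg(\xi_0)}=|\chi|^v$. Put

$$k_0(y)=\sin\Big(\vartheta+\sum_{t\in T}\epsilon_tg(y_t)\Big),\qquad k=k_0\big((Y_t)_{t\in T}\big).$$

Then $L(k)\le C\sqrt p$ and $\sum_{t,t'}\|\partial_t\partial_{t'}k_0\|_\infty\le Cp$. By independence,

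$$\int\partial_tk_0\,d\nu^{\otimes v}=\epsilon_t\tau,\qquad\tau=|\chi|^v\,\mathrm{Re}\frac{\mathbb E[g'(\xi_0)e^{\mathrm ig(\xi_0)}]}{\chi}.$$

Condition on $(\xi_j^*)_{j\le2q}$ and expand $k_0(\xi^*+Q)$ to first order in $Q$. The remainder is at most $Cps^2$ in $L^1(\mathbb P^*)$. In the linear term, replace $\hat\nu$ by $\nu$. This changes the $t$-th coefficient by at most $d_W(\hat\nu,\nu)\sum_{t'}\|\partial_t\partial_{t'}k_0\|_\infty$, so it also costs at most $Cps^2$. Therefore

$$\mathbb E^*\Big|\mathbb E^*\big(k\mid\xi_j^*,\,j\le2q\big)-\int k_0\,d\hat\nu^{\otimes v}-\tau V\Big|\le Cps^2.$$

Together with (5.7), this gives

$$\theta_q^*(\psi_1)\ge\frac{|\mathrm{Cov}^*(h,k)|}{L(h)+L(k)}\ge\frac{c\sqrt v\,|\tau|-Cps}{\sqrt n}.$$

The assumption $p^{3-\kappa}=o(n)$ says that $ps=o(p^{\kappa/2})$. It remains to choose $v$ and $g$ with $\sqrt v\,|\tau|\ge cp^{\kappa/2}$.

*The case $\kappa=0$.* Take $v=q$ and $g(x)=x/(\sigma\sqrt v)$. Then $|\chi-1|\le1/(2v)$, so that $\sqrt v\,|\tau|=|\chi|^v/\sigma\ge1/(2\sigma)$.

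*The case of a singularity.* As $w\downarrow0$, the measures $w^{-\gamma}\nu(x_0+w\,\cdot)$ converge vaguely to a measure $\nu_0$ which is not a multiple of Lebesgue measure. So there is a smooth, compactly supported $g_0$ with $\int g_0'\,d\nu_0\ne0$.

Let $g(x)=\lambda g_0((x-x_0)/w)$. For small $w$,

$$|\mathbb Eg'(\xi_0)|\ge c\lambda w^{\gamma-1},\qquad\mathbb E|g'(\xi_0)|\le C\lambda w^{\gamma-1},\qquad\mathbb E|g(\xi_0)|\le C\lambda w^\gamma.$$

Suppose that $vw^\gamma\le1$, and fix $\lambda>0$ small. Then $|\chi|^v\ge1-v\mathbb E|g(\xi_0)|\ge1/2$ and $\|e^{\mathrm ig}/\chi-1\|_\infty\le C\lambda$. Consequently $|\tau|\ge cw^{\gamma-1}$.

If $\gamma\le1/2$, take $w=p^{-1/2}$ and $v=1$. If $\gamma>1/2$, take $w=p^{-1/(2+2\gamma)}$ and $v=\lfloor w^{-\gamma}\rfloor$. In both cases $v/w\le\sqrt p$, so (5.8) holds, and $\sqrt v\,w^{\gamma-1}\asymp p^{\kappa(\gamma)/2}$.

For an atom we have $\kappa=1$, and $p^{3-\kappa}=o(n)$ is part of (A3). The last assertion then follows with Theorem 1. $\square$

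### 5.4. *Constrained Fisher information.*

PROOF OF PROPOSITION 1. Let $k$ be admissible for $\Lambda(B)$, and put $\beta=\mathbb E\nabla k$.

In case (i), $\beta_t=-\mathbb E[k\,(f'/f)(\xi_t)]$. The scores are independent and centered with variance $I$, so Bessel's inequality applies.

In case (ii), choose a Lipschitz partition of unity $(\pi_w)$ on $\mathbb R\setminus\mathcal S$, indexed by $w=1,1/2,1/4,\dots$, with $|\pi_w'|\le C/w$. Let $\pi_1$ be supported in $\{\Delta\ge1/2\}$ and every other $\pi_w$ in $\{w/2\le\Delta\le2w\}$. Then $\beta=\sum_w\beta^w$, where

$$\beta_t^w=\mathbb E[\partial_tk\;\pi_w(\xi_t)]=-\mathbb E[k\,S_w(\xi_t)],\qquad S_w=(\pi_wf)'/f.$$

The variable $S_w(\xi_0)$ is centered. By (3.1), its second moment is at most $Cw^{\gamma-2}$ and it is nonzero with probability at most $Cw^\gamma$. Hence its first absolute moment is at most $Cw^{\gamma-1}$. The two expressions for $\beta_t^w$ and Bessel's inequality give

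$$\|\beta^w\|_1\le CBw^\gamma,\qquad\|\beta^w\|_\infty\le Cw^{\gamma-1},\qquad\|\beta^w\|_2\le Cw^{\gamma/2-1}.$$

Therefore

$$\|\beta^w\|_2\le C\min\big\{Bw^\gamma,\ B^{1/2}w^{\gamma-1/2},\ w^{\gamma/2-1}\big\}.$$

By the first entry, the terms with $w\le1/B$ add up to at most $CB^{1-\gamma}\le CB^{\kappa(\gamma)}$. There are $O(\log2B)$ other terms, and each is at most $CB^{\kappa(\gamma)}$. For $\gamma\le1/2$, this follows from the second entry. For $\gamma>1/2$, use the second entry when $w\le B^{-1/(1+\gamma)}$ and the third otherwise. $\square$

### 5.5. *Upper bounds for the noncausal coefficient.*

The next three lemmas assume that $p=O(n^{1/3})$ and that $\nu$ has an exponential moment. Then $|\xi_t|$ and $|Z_t|$ are at most $C\log n$ for all $1\le t\le n$.

We use Theorem 2.1 of [2]. For a square integrable martingale started at 0, with quadratic variation $[M]$ and predictable variation $\langle M\rangle$, it states that

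$$\mathbb P\big(|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le y\big)\le2e^{-x^2/(2y)}. \tag{5.9}$$

LEMMA 3. *Let $H=(a^2)_{\le p}G$, which is supported on $[1,2p]$, and let $\rho=\hat a-H$. Then $N(\rho)\le C+O_P(p^mn^{-1/2})$.*

PROOF. Iterating $\hat a=a+a\delta\hat a$ gives

$$\rho=a+a^2(\delta-G)+(a^2)_{>p}G+a^2\delta^2\hat a.$$

By (5.1) and Lemma 1, the second term has $N$-norm at most $C+O_P(p^{m+3/2}/n)$. The tail of the third beyond $r$ has $l^2$-norm at most $\|G\|_1\|(a^2)_{\ge\max(p,r-p)}\|_2$. Its $N$-norm is thus $O(\|G\|_1)=o_P(1)$. The fourth has $N$-norm

$$O_P(p^{m+1/2}\bar s^2)=O_P(p^{m+3/2}/n)+o_P(1).$$

Finally, $p^{3/2}/n=O(n^{-1/2})$. $\square$

LEMMA 4. *Let $J$ be the least number such that*

$$\Big|\sum_{i,t}\alpha_i\beta_tG_{i+t}\Big|\le J\big(\|\alpha\|_1\|\beta\|_2+\|\alpha\|_2\|\beta\|_1\big)$$

*for all real sequences $\alpha,\beta$ supported on $[-2p,2p]$. Then $J=O_P(n^{-1/2}\log^4n)$.*

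PROOF. Let $\Omega_n$ be the event that $\|\tilde\Gamma\|\le C$ and $\max_{1\le t\le n}|\xi_t|\le C\log n$. For $x\in\mathbb R^p$, the variable $x^\top G$ is a martingale sum. On $\Omega_n$, its two variations are at most $C\|x\|_2^2n^{-1}\log^2n$. By (5.9), the process

$$x\mapsto\frac{\sqrt n}{\log n}\,\mathbb 1_{\Omega_n}\,x^\top G$$

has sub-Gaussian increments with respect to $C\|\cdot\|_2$.

For $1\le A\le C\sqrt p$, let $\mathcal T_A$ be the set of $\alpha$ supported on $[-2p,2p]$ with $\|\alpha\|_2\le1$ and $\|\alpha\|_1\le A$. Write $\|\alpha\|_{\mathbb T}=\max_{|z|=1}|\alpha(z)|$. For elements of $\mathcal T_A$, Parseval's identity gives

$$\|\alpha\beta-\alpha'\beta'\|_2\le\|\alpha-\alpha'\|_{\mathbb T}+\|\beta-\beta'\|_{\mathbb T}.$$

We bound the covering numbers $\mathcal N(\varepsilon)$ of $\mathcal T_A$ in $\|\cdot\|_{\mathbb T}$ by Maurey's method. Each $\alpha\in\mathcal T_A$ is the mean of a random element of $\{0\}\cup\{\pm Az^j:|j|\le2p\}$. A trigonometric polynomial of degree $2p$ is bounded by twice its maximum on a grid of $Cp$ points. Hoeffding's inequality therefore shows that the average of $l$ independent copies is, in expectation, within $CA(l^{-1}\log p)^{1/2}$ of $\alpha$. There are at most $(8p+3)^l$ such averages.

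Combining this with the volume bound for an $l^1$-ball, we get, for $\varepsilon\le2A$,

$$\log\mathcal N(\varepsilon)\le C\min\big\{A^2\varepsilon^{-2}\log^2p,\ p\log(Cp/\varepsilon)\big\}.$$

Splitting at $\varepsilon=p^{-1/2}$ gives $\int_0^{2A}(\log\mathcal N(\varepsilon))^{1/2}d\varepsilon\le CA\log^2p$. Dudley's inequality now yields

$$\mathbb E\Big[\mathbb 1_{\Omega_n}\sup_{\alpha,\beta\in\mathcal T_A}\Big|\sum_{i,t}\alpha_i\beta_tG_{i+t}\Big|\Big]\le CAn^{-1/2}\log^3n.$$

Every pair of $l^2$-unit vectors lies in $\mathcal T_A^2$ for a dyadic $A\le2(\|\alpha\|_1+\|\beta\|_1)$. Divide by $A$ and sum over the $O(\log p)$ dyadic values. $\square$

The bound $d_W(\hat\nu,\nu)=O_P(\bar s)$ is too weak for Theorem 3. The next lemma shows that the errors in the residuals act like independent noise.

LEMMA 5. *Let $\mu$ be the empirical law of the $d_t$, translated by minus the mean residual. Then*

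$$d_W(\hat\nu,\nu*\mu)=O_P(n^{-1/2}+p^{-m}n^{-1/5}).$$

PROOF. For $x\in\mathbb R^p$, the sequence $d_t(x)=Z_t-x^\top\mathbf Z_t-\xi_t$ is predictable, and $d_t=d_t(\hat\phi)$. For a 1-Lipschitz $g$ with $g(0)=0$, let $\bar g(y)=\mathbb Eg(\xi_0+y)$ and

$$M(g,x)=\frac1{n-p}\sum_{t=p+1}^n\big[g(\xi_t+d_t(x))-g(\xi_t)-\bar g(d_t(x))+\bar g(0)\big].$$

The brackets are martingale differences bounded by $2|d_t(x)|$. By Kantorovich duality,

$$d_W(\hat\nu,\nu*\mu)\le d_W(\nu_n,\nu)+\sup_g|M(g,\hat\phi)|.$$

We make three replacements, which together change $M(g,\hat\phi)$ by $O(n^{-1/2})$.

First, replace $\hat\phi$ by a nearest point $x$ of $n^{-2}\mathbb Z^p$. It has $\|x\|_1\le C$, and there are at most $e^{Cp\log n}$ such points. The $d_t$ change by at most $1/n$, and $|d_t(x)|\le C\log n$.

Second, make $g$ constant on each side of $[-C'\log n,C'\log n]$. For large $C'$, the observed values of $g$ do not change, and those of $\bar g$ change by at most $1/n$.

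Third, replace $g$ by an element of a uniform $n^{-1/2}$-net of such 1-Lipschitz functions. The net can be taken of size $e^{C\sqrt n\log n}$.

At most $e^{C\sqrt n\log n}$ pairs $(g,x)$ remain. Fix $K>0$. By (5.9) and a union bound, all remaining pairs with $\sum d_t(x)^2\le Kn\bar s^2$ satisfy

$$|M(g,x)|\le CK^{1/2}\,\bar s\,n^{-1/4}\log^{1/2}n.$$

By Lemma 1(iv), the selected $x$ meets this restriction with probability arbitrarily close to 1 when $K$ is large. The claim follows from $s=O(n^{-1/3})$ and (5.4). $\square$

PROOF OF THEOREM 3. Fix the data. We first treat the auxiliary process

$$X_t=\sum_{j\ge0}\hat a_j\zeta_{t-j},$$

where the $\zeta_t$ are new i.i.d. variables with law $\nu$. Let $h$ be a test function of $(X_t)_{t\le0}$ and $k$ a test function of $(X_t)_{t\ge r}$. Put $A=L(h)$ and $B=L(k)$. After mollification we may assume that $k$ is smooth.

*The future.* Let $\mathcal F_0=\sigma(\zeta_t:t\le0)$, $\bar k=\mathbb E(k\mid\mathcal F_0)$ and $\beta_t=\mathbb E(\partial_tk\mid\mathcal F_0)$. Then $\|\beta\|_1\le B$ and

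$$\frac{\partial\bar k}{\partial\zeta_{-i}}=\sum_{t\ge r}\hat a_{i+t}\beta_t\qquad(i\ge0).$$

Given $\mathcal F_0$, regard $k$ as a function of the finitely many $\zeta_l$, $l\ge1$, on which it depends. Its coordinatewise Lipschitz constants add up to at most $\|\hat a\|_1B$. Its expected gradient $\beta_l'=\sum_{t\ge l}\hat a_{t-l}\beta_t$ therefore has $l^2$-norm at most $\Lambda(CB)\le C\Lambda(B)$. Since $\beta_l=\sum_{j\ge0}\hat\Phi_j\beta_{l+j}'$, we obtain

$$\|\beta\|_1\le B,\qquad\|\beta\|_2\le C\Lambda(B)\qquad\text{a.s.} \tag{5.10}$$

*The past.* For a centered $D\in L^2(\nu)$, (3.2) shows that $g'\mapsto\int Dg\,d\nu$ is a well-defined bounded functional on a subspace of $L^2(\nu)$. The Riesz theorem gives a bounded linear operator $\mathcal A$ such that

$$\int Dg\,d\nu=\int(\mathcal AD)\,g'\,d\nu$$

for all Lipschitz $g\in C^1(\mathbb R)$.

Write $h-\mathbb Eh=\sum_{i\ge0}D_i$, where

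$$D_i=\mathbb E(h\mid\zeta_t,\,t\ge-i)-\mathbb E(h\mid\zeta_t,\,t>-i).$$

Then $\sum\mathbb ED_i^2\le1$ and, with $\hat a_j=0$ for $j<0$,

$$(\mathbb ED_i^2)^{1/2}\le\sigma\sum_{t\le0}L_t(h)|\hat a_{i+t}|. \tag{5.11}$$

Each $D_i$ is centered in the variable $\zeta_{-i}$. Let $\alpha_i$ be the result of applying $\mathcal A$ in that variable. Since $\mathbb E\alpha_i^2\le C\,\mathbb ED_i^2$,

$$\mathbb E\|\alpha\|_2\le C,\qquad\mathbb E\|\alpha_{\le2p}\|_1\le C\min(A,\sqrt p). \tag{5.12}$$

Moreover,

$$\mathrm{Cov}(h,k)=\sum_{i\ge0}\mathbb E(D_i\bar k)=\mathbb E\sum_{i\ge0}\sum_{t\ge r}\alpha_i\beta_t\hat a_{i+t}.$$

*The covariance.* Insert $\hat a=\rho+H$. The contribution of $\rho$ is at most $CB\|\rho_{\ge r}\|_2$.

The contribution of $H$ vanishes for $r>2p$ and involves only $i,t\le2p$. The sequence $H$ is a combination of translates of $G$, with weights of $l^1$-norm at most $\|a\|_1^2$. Lemma 4 holds for all $\alpha$ and $\beta$ simultaneously, so it can be applied under the expectation. By (5.10) and (5.12), this contribution is at most

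$$CJ\big(\min(A,\sqrt p)\,\Lambda(B)+B\big)\le CJ(A+B)\big(1+\Lambda(\sqrt p)\big).$$

In the last step we used $\Lambda(B)\le\Lambda(\sqrt p)$ for $B\le\sqrt p$, and $\sqrt p\,\Lambda(B)\le B\Lambda(\sqrt p)$ otherwise. Thus the process $X$ satisfies

$$\sup_rr^m\theta_r(\psi_1)\le CN(\rho)+Cp^mJ\big(1+\Lambda(\sqrt p)\big). \tag{5.13}$$

By Lemmas 3 and 4, this has the required size.

*Return to the bootstrap.* Replacing the innovation law $\nu$ by $\nu*\mu$ adds an independent linear process to $X$. By Section 2.2 and Lemma 1, this increases the left-hand side of (5.13) by at most

$$O_P(\bar s)N(\hat a)=O_P(p^{m+1}/n)+o_P(1).$$

Next replace $\nu*\mu$ by $\hat\nu$, coupling the innovations optimally. Each $\theta_r(\psi_1)$ changes by at most $2\|\hat a\|_1d_W(\hat\nu,\nu*\mu)$. For $r\le C_1p\log n$, Lemma 5 bounds the resulting change in $r^m\theta_r(\psi_1)$ by

$$O_P(p^mn^{-1/2}\log^mn)+o_P(1).$$

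For $r>C_1p\log n$ and $C_1$ large, (2.1) and Lemma 1(iii) give directly

$$r^m\theta_r^*(\psi_1)\le Cr^m\sqrt p\,2^{-r/p}\le C.\qquad\square$$

### 5.6. *The multiplicative coefficient.*

PROOF OF PROPOSITION 2. Expand both $h$ and $k$ in martingale differences with respect to the bootstrap innovations, and bound each difference as in (5.11). Only the indices $i\ge0$ contribute to the covariance. Hence

$$|\mathrm{Cov}^*(h,k)|\le C\|\hat a\|_1\|\hat a_{\ge r}\|_\infty L(h)L(k).$$

Since $\|H\|_\infty\le C\|G\|_\infty\le CJ$, Lemmas 3 and 4 give the upper bound.

For $3q\le j\le p$, take $h=\mathrm{cl}(\xi_0^*/M)$ and $k=\mathrm{cl}(Y_j/M)$, with $Y_j$ as in (5.6). Both $L(h)$ and $L(k)$ are at most $C/M$. Letting $M\to\infty$ gives $|b_j|\le C\theta_q^*(\psi_2)$. By Lemma 2, the largest of these $|b_j|$ is $\gtrsim_Ps/\sqrt p=n^{-1/2}$. $\square$
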